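# Risk Estimation below the Bias Floor: The Price of Model Error in Multi-Period Nested Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression estimators of portfolio risk improve at the rate $k^{-1}$ in the simulation budget $k$ only until they reach a bias floor set by the model error. We determine the cost of going below this floor over $D$ periods, up to logarithmic factors in the exponent. We treat recursions that alternate a conditional expectation with a finite maximum, on an arbitrary scenario space. These include expected excess loss, iterated mean-semideviation, early exercise and finite-action control. We assume that, from every scenario and under every policy, the total cashflow has second moment at most $v$, and the expected number of alternatives within $u$ of the best one is at most $\lambda u$. Given a proxy with uniform error $\delta\le\sqrt v$, and for $D\ge4$ and $\lambda\delta\le D^2$, the minimax mean squared error with $k$ one-period samples is, up to constants,
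$$\min\Big\{\delta^2,\ \exp\big(\tilde\Theta(\sqrt{\lambda\delta})\big)\,\frac{vD}{k}\Big\}.$$
The upper bound comes from an exactly unbiased estimator. With no proxy, fixed $v$ and a fixed margin constant per period, the cost of depth is therefore $\exp(\tilde\Theta(\sqrt D))$. With $d$ basis functions in place of a proxy, the boundary between polynomial and superpolynomial cost lies at a uniform model error of $1/(\lambda\sqrt d)$, up to powers of $\log D$.

## 1. Introduction

A portfolio's loss in a future scenario is a conditional expectation, and usually it has to be simulated. Broadie, Du and Moallemi (2015) replace the inner simulation by a regression on basis functions. The mean squared error (MSE) of their estimator falls like $k^{-1}$ until it meets a floor determined by the model error. They conclude that well-chosen basis functions avoid the curse of dimensionality. This leaves two questions. How good do the basis functions have to be? What are they worth when the required accuracy lies below their floor?

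With one level of nesting, multilevel Monte Carlo reaches the rate $k^{-1}$ for expected excess loss under mild conditions and needs no basis functions. The questions matter most when the nesting is deep, as it is for dynamic risk measures and for portfolios with exercise or hedging decisions. Regression is then the standard method, and it is biased. To our knowledge, the nested estimators known to reach the rate $k^{-1}$ on general scenario spaces all have bounds at least exponential in the number of periods $D$.

We answer both questions under a second moment bound $v$ and a margin condition with constant $\lambda$. Both are required from every scenario and under every policy. Model error is measured in the uniform norm. Our contributions are as follows.

1. *We turn the additive bias floor into a multiplicative constant.*

   From a proxy with error $\delta\le\sqrt v$ we build an unbiased estimator. A version with a fixed budget has MSE at most $\Gamma(\lambda\delta)\,vD/k$, where
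   $$\Gamma(K)\triangleq\exp\big(C\sqrt{K+2}\,\log^3(K+2)\big)\tag{1}$$
   and $C$ is universal. The factor $vD/k$ is the usual bound for non-nested simulation when all optimal decisions are known. The dimension of the scenario space does not appear.

2. *We show that the square root in the exponent is optimal.*

   For $D\ge4$ and $\lambda\delta\le D^2$, every algorithm has worst-case MSE at least a constant times $\min\{\delta^2,\,2^{\sqrt{\lambda\delta}/6}vD/k\}$.

3. *We show that the cost of depth is subexponential even without a proxy.*

   If $v$ and the margin constant per period are fixed, the best constant in front of $k^{-1}$ lies between $\exp(\Omega(\sqrt D))$ and $\exp(O(\sqrt D\log^3D))$.

4. *We locate the model error at which basis functions become good enough.*

   Let $d$ basis functions have uniform model error $\mu$, with $3\mu\sqrt d\le\sqrt v=1$, and let $\lambda$, $d$ and $1/\mu$ be polynomially bounded in $D$. If $\lambda\mu\sqrt d=O(\log^2D/(\log\log D)^6)$, every accuracy $\varepsilon$ is reached at cost polynomial in $D$ and $1/\varepsilon$. If $\lambda\mu\sqrt d/\log^3D\to\infty$, this is impossible in the worst case.

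The main new ingredient is an iteration on upper bounds. Each round follows the alternative that looks best and keeps the right to switch once to the runner-up. After $J$ rounds, an initial error $\beta$ has fallen to $\lambda\beta^2/(2J^2)$, whatever the number of periods.

### 1.1. Literature Review

Gordy and Juneja (2010) analyze standard nested simulation. Giles and Goda (2019) and Giles and Haji-Ali (2019) develop multilevel estimators for one level of nesting. Over many periods, the random trees of Broadie and Glasserman (1997) and Kearns et al. (2002) have size exponential in the depth. Kearns et al. also show that exponential growth is unavoidable in general control problems.

The closest upper bounds are those of Zhou et al. (2021) and Syed and Wang (2023). Zhou et al. give an unbiased estimator for optimal stopping under a margin condition, with bounds of order $10^{D^2}$ on its variance and cost. Syed and Wang treat smooth repeatedly nested expectations, at a cost that grows at least exponentially in $D$. Neither uses a proxy. Their assumptions are not contained in ours: the margin condition of Zhou et al. is unconditional, and Syed and Wang allow nonconvex functions. For optimal stopping, Chen and Goldberg (2018) need no margin condition and obtain a cost polynomial in $D$, with degree of order $1/\varepsilon$. Grill et al. (2016, 2019) and Beck et al. (2025) study the dependence on $\varepsilon$ in discounted problems.

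Multi-period regression was developed by Longstaff and Schwartz (2001) and Tsitsiklis and Van Roy (2001). Dual bounds (Andersen and Broadie, 2004) bracket its bias, and margin conditions make the bias of the resulting policy of higher order in the regression error (Belomestny, 2011; Farahmand, 2011). Du et al. (2020) and Lattimore et al. (2020) show that a uniform model error is amplified by $\sqrt d$. Section 4.2 borrows their tools, namely optimal designs and nearly orthogonal features.

Several other ingredients have precedents. Subtracting a proxy from the recursion is reward shaping (Ng et al., 1999). Following upper bounds is the principle of optimistic planning (Hren and Munos, 2008). Harvey and Ginsberg (1995) count departures from a heuristic, and Wästlund (2012) uses the fact that only moves with bounded total slack can matter. Our stopping subroutine is policy iteration (Kolodko and Schoenmakers, 2006) with entropy regularization (see, e.g., Chee et al., 2026). The last step uses the randomized telescoping sums of Rhee and Glynn (2015).

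## 2. Problem Formulation

Let $\Omega$ be a measurable space of scenarios, each with a date in $\{0,\dots,D\}$. Some scenarios are *terminal*, including all those of date $D$. An *inner sample* at a nonterminal scenario $\omega$ is a random *menu*. This is a finite nonempty list of alternatives $(c_a,\omega_a)$, where $c_a$ is a cashflow and $\omega_a$ is a scenario of later date. The law of the menu depends measurably on $\omega$. The loss function is zero at terminal scenarios, and elsewhere
$$L(\omega)=\mathbb E_\omega\Big[\max_a\big(c_a+L(\omega_a)\big)\Big].\tag{2}$$
We estimate $\alpha\triangleq L(\omega_0)$ for a given $\omega_0$. Examples include the following.

- **Expected excess loss.** The menu at $\omega_0$ contains $(0,\text{terminal})$ and $(-x_0,\omega)$, where $\omega$ is a random outer scenario. The menu at $\omega$ has one alternative, whose cashflow is a simulated loss. Then $\alpha=\mathbb E(L(\omega)-x_0)^+$, the risk measure in the experiments of Broadie et al.

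- **Iterated convex penalties.** Let $f(x)=\mathbb E(x-\Theta)^+$, where $\Theta$ has density $f''$. The recursion $L(\omega)=\mathbb E_\omega[c+f(L(\omega'))]$ has the menu $\{(c,\text{terminal}),(c-\Theta,\omega')\}$.

- **Iterated mean-semideviation.** Let $L(\omega)=\mathbb EX+\beta\,\mathbb E(X-\mathbb EX)^+$, where $X=c+L(\omega')$ and $0\le\beta\le1$. The menu contains $(c,\omega')$. With probability $\beta$ it also offers a fresh draw of $(c,\omega')$, made at an auxiliary intermediate date.

- **Exercise and control.** In a Markov decision process with finitely many actions, a scenario is a state-action pair, and the menu lists the actions at the simulated next state.

An algorithm may draw independent inner samples at scenarios that it chooses adaptively. Its cost is the number of inner samples, so a full path costs at most $D$.

A *policy* picks one alternative from each menu along a path. It may use the past, the current menu and independent randomness. Write $Q_a\triangleq c_a+L(\omega_a)$, let $a^*$ be the first maximizer of $Q_a$, and call $\gamma_a\triangleq Q_{a^*}-Q_a$ the *gap* of $a$.

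**Assumption A1.** *From every scenario and under every policy, the sum of the chosen cashflows has second moment at most $v$.*

By backward induction, (2) is then well defined, $L$ is the expected total cashflow of the policy that picks $a^*$, and $|L|\le\sqrt v$.

**Assumption A2.** *From every scenario, under every policy, and for every $u>0$,*
$$\mathbb E\Big[\sum_{\text{menus on the path}}\#\{a\ne a^*:\gamma_a\le u\}\Big]\le\lambda u.$$

Assumption A2 holds with $\lambda=pD$ under the per-period condition
$$\mathbb E_\omega\big[\#\{a\ne a^*:\gamma_a\le u\}\big]\le pu\qquad\text{for all nonterminal }\omega\text{ and }u>0.\tag{3}$$
This is a conditional form of the bounded density assumption that is customary in nested simulation. In the first example, $p$ can be twice the supremum of the density of $L(\omega)$. In the second, it can be $2\sup f''$.

We consider two kinds of prior information: a proxy, or basis functions from which a proxy must be fitted.

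**Assumption A3.** *A known measurable function $\tilde L$, zero at terminal scenarios, satisfies $|L-\tilde L|\le\delta$ everywhere, where $0<\delta\le\sqrt v$.*

The zero proxy always satisfies A3 with $\delta=\sqrt v$.

**Assumption A4.** *A known measurable row vector $\Phi=(\phi_1,\dots,\phi_d)$ has compact range on the nonterminal scenarios of each date $t$. On those scenarios, $|L-\Phi r_t|\le\mu$ for some unknown $r_t\in\mathbb R^d$. Here $0<3\mu\sqrt d\le\sqrt v$.*

The algorithm knows the constants in these assumptions. The letter $C$ denotes a universal constant that may change between occurrences, including inside $\Gamma$. All value functions and their estimators are zero at terminal scenarios. An estimator has *accuracy* $\eta$ if its root mean squared error is at most $\eta$ at every scenario. Each call to an estimator uses fresh randomness.

## 3. The Algorithm

Suppose first that a proxy is given, and put
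$$K\triangleq\lambda\delta,\qquad N\triangleq8K+2.$$
In Sections 3.1–3.3 we measure cashflows in units of $\delta$. Thus $\delta=1$, $\lambda=K$ and $v\ge1$. The model error $M\triangleq L-\tilde L$ lies in $[-1,1]$, and it is the quantity that we estimate.

### 3.1. Screening by the Proxy

On a menu, let $\tilde Q_a\triangleq c_a+\tilde L(\omega_a)$ and $z_a\triangleq\tilde Q_a-\max_{a'}\tilde Q_{a'}$. The *candidates* form the set $S\triangleq\{a:z_a\ge-2\}$.

A *leg* from $\omega$ draws successive menus, following the sole candidate. It ends at the first menu that has several candidates, or whose sole candidate leads to a terminal scenario. Its *return* is the cashflow collected before this last menu, plus $\max_a\tilde Q_a$ on the last menu, minus $\tilde L(\omega)$.

A *reduced sample* at $\omega$ has two independent parts:

- the average $b$ of the returns of $\lceil4v\rceil$ independent legs from $\omega$;
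- the list $(z_a,\omega_a)_{a\in S}$ from the last menu of one further leg from $\omega$.

A *reduced policy* picks a candidate $a$ from each reduced sample and moves to $\omega_a$. Each such move is a *step*. We write $y_a\triangleq z_a+M(\omega_a)$.

### 3.2. Optimistic Rounds

We construct deterministic functions $U_j$ and estimators $\hat U_j$ of a common accuracy $\eta'$. Start with $U_0=\hat U_0=1$ at nonterminal scenarios.

Given $\hat U_j$, define a sampler of triples $(g,r,\omega')$ at $\omega$. Draw a reduced sample. For each candidate compute $u_a\triangleq z_a+\operatorname{clip}\hat U_j(\omega_a)$, where clip is the projection onto $[-1,1]$. Let $\hat a$ be the first maximizer of $u_a$, and set
$$r\triangleq b+z_{\hat a},\qquad\omega'\triangleq\omega_{\hat a},\qquad g\triangleq b+\max_{a\in S\setminus\{\hat a\}}u_a.$$
If $|S|=1$, then $\omega'$ is terminal and we set $g\triangleq r$. Define
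$$U_{j+1}(\omega)\triangleq\mathbb E_\omega\big[\max\{g,\ r+U_{j+1}(\omega')\}\big].\tag{4}$$

This is an optimal stopping problem: one follows the leading candidate, and may stop once to collect the old bound on the runner-up. Lemma 2 below supplies $\hat U_{j+1}$. The noise in $\hat U_j$ is part of the definition of $U_{j+1}$. As a result, simulation errors only add up from round to round.

After the number of rounds specified in the proof of Lemma 3, we obtain an estimator $\hat M$ of $M$ with any prescribed accuracy $\eta$.

### 3.3. Removing the Remaining Bias

Set
$$V\triangleq38N,\qquad\theta\triangleq\frac1{40N},\qquad\eta\triangleq\frac1{2\cdot10^6N^2},$$
and
$$h_\ell\triangleq2^{-\ell}\eta,\qquad m_\ell\triangleq\lceil V/h_\ell^2\rceil,\qquad q_\ell\triangleq\theta\,2^{-\ell/2}/m_\ell.$$
We define an estimator $Z(\omega)$ by backward recursion on the date.

A *level-$0$ estimate* of $y_a$ is $z_a+\hat M(\omega_a)$. For $\ell\ge1$, a *level-$\ell$ estimate* is $z_a$ plus the average of $m_\ell$ independent copies of $Z(\omega_a)$. A *level-$\ell$ choice* computes the median of three independent level-$\ell$ estimates for each candidate, and picks a candidate with the largest median.

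To generate $Z(\omega)$:

1. Draw a reduced sample at $\omega$ and make a level-$0$ choice $a_0$.
2. Select level $\ell\ge1$ with probability $q_\ell$. With the remaining probability, set $R=0$ and go to step 4.
3. Make a fresh level-$(\ell-1)$ choice $a'$ and a fresh level-$\ell$ choice $a''$. If $a'=a''$, set $R=0$. Otherwise set $R=(\hat y_{a''}-\hat y_{a'})/q_\ell$, using fresh level-$\ell$ estimates.
4. Return $b+z_{a_0}+Z(\omega_{a_0})+R$.

In the original units, our estimator of $L(\omega)$ is
$$Y(\omega)\triangleq\tilde L(\omega)+\delta Z(\omega).$$
The term $\tilde L(\omega)$ cancels against the same term in $b$. Hence $Y(\omega)$ uses the proxy only at dates later than that of $\omega$.

### 3.4. Fitting the Proxy

Under Assumption A4 we work backward in time, with $\delta=3\mu\sqrt d$. At date $t$ we choose at most $d^2$ design scenarios. We estimate $L$ at each of them with $Y$, using the proxy already fitted at later dates. Weighted least squares then gives the proxy at date $t$. Because $Y$ is unbiased, model errors at later dates do not accumulate in this fit. The details are in Appendix A.6.

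## 4. Analysis

All proofs are in the appendix. Lemmas 1 and 3 use the normalization $\delta=1$.

### 4.1. A Given Proxy

The first lemma shows that screening leaves a problem with about $K$ steps, however large $D$ is.

**Lemma 1.** *Suppose that Assumptions A1–A3 hold.*

*(i) A reduced sample costs at most $6vD$ inner samples. It satisfies $\operatorname{Var}b\le1$, $\mathbb Eb^2\le5$ and $a^*\in S$. For $a\in S$, we have $|y_a|\le3$ and $y_{a^*}-y_a=\gamma_a$. Moreover,*
$$M(\omega)=\mathbb E_\omega[b+y_{a^*}].\tag{5}$$

*(ii) From every scenario, under every reduced policy, and for every nonincreasing $\psi\ge0$,*
$$\mathbb E\sum_{\text{steps}}\ \sum_{a\in S\setminus\{a^*\}}\psi(\gamma_a)\le K\int_0^\infty\psi(u)\,du,\qquad\mathbb E\sum_{\text{steps}}|S|\le N.\tag{6}$$

The next lemma solves the stopping problems (4). It is only a tool, and we do not claim that its bound is optimal.

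**Lemma 2.** *Let $N\ge2$ and $0<\eta\le1/2$. At each nonterminal $\omega$, let a sampler return $(g,r,\omega')$, with $\omega'$ of later date and $\mathbb E_\omega[g^2+r^2]\le50$. Suppose that, from every scenario, the chain $\omega\to\omega'$ reaches a terminal scenario in at most $N$ expected steps. Then the solution of*
$$W(\omega)=\mathbb E_\omega\max\{g,\ r+W(\omega')\}$$
*has an estimator of accuracy $\eta$ that makes at most $\exp(C\log^3(N/\eta))$ sampler calls in expectation.*

The square root comes from the following lemma.

**Lemma 3.** *Suppose that Assumptions A1–A3 hold, and let $e_j\triangleq U_j-M$.*

*(i) We have $e_j\ge-j\eta'N$. If $e_j\le B+\beta$ everywhere, with $B\ge0$ and $\beta>0$, then for every integer $J\ge1$,*
$$e_{j+J}\le B+\frac{K\beta^2}{2J^2}+J\eta'N.\tag{7}$$

*(ii) For $0<\eta\le1/2$, there is an estimator $\hat M$ of accuracy $\eta$ whose expected number of reduced samples is at most*
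$$\exp\big(C(\sqrt K+\log(1/\eta))\log^3(N/\eta)\big).$$

Inequality (7) has a simple interpretation. To survive a round, an error must pass through a suboptimal alternative, and it loses the gap of that alternative on the way. To survive $J$ rounds, it must pass through $J$ alternatives whose gaps average less than $\beta/J$. A path offers only about $K\beta/J$ of these, so $J^2$ cannot be much larger than $K\beta$.

We can now state the main result.

**Theorem 1.** *Suppose that Assumptions A1–A3 hold, and let $K=\lambda\delta$.*

*(i) For every $\omega$, the estimator $Y(\omega)$ is unbiased for $L(\omega)$. Its variance is at most $38(8K+2)\delta^2$, and its expected cost is at most $\Gamma(K)\,vD/\delta^2$.*

*(ii) For every $k>0$, there is an estimator $\hat\alpha$ that never uses more than $k$ inner samples and satisfies*
$$\mathbb E(\hat\alpha-\alpha)^2\le\min\Big\{\delta^2,\ \Gamma(K)\frac{vD}{k}\Big\}.$$

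When $\lambda\delta$ is bounded, $D$ levels of nesting therefore cost only a constant factor over the non-nested bound $vD/k$. The next theorem shows that the growth of this factor with $K$ is unavoidable.

**Theorem 2.** *There is a universal $c_0>0$ with the following property. Let $D\ge4$, $\lambda>0$, $0<\delta\le\sqrt v$ and $k\ge1$, and put $K=\lambda\delta$. There is a finite family of problems on a common scenario space that satisfy A1, condition (3) with $p=\lambda/D$, and A3 with a common proxy, such that every algorithm using at most $k$ inner samples has*
$$\mathbb E(\hat\alpha-\alpha)^2\ge c_0\min\Big\{\delta^2,\ 2^{\min\{\sqrt K,D\}/6}\,\frac{vD}{k}\Big\}$$
*on at least one of them.*

For $K\le D^2$, the two theorems describe the whole error curve. The minimax MSE stays of order $\delta^2$ until the budget reaches $\exp(\tilde\Theta(\sqrt K))\,vD/\delta^2$, and then it falls like $k^{-1}$ with no floor. Here $\tilde\Theta$ hides powers of $\log K$.

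Taking the zero proxy, $v=\delta=1$ and $\lambda=pD$ gives a result about nested simulation alone.

**Corollary 1.** *Fix $p>0$ and let $D\ge\max\{4,p\}$. Over problems that satisfy A1 with $v=1$ and condition (3), the minimax MSE $\mathcal R_k$ with $k\ge1$ inner samples satisfies*
$$c_0\min\Big\{1,\ 2^{\sqrt{pD}/6}\frac Dk\Big\}\le\mathcal R_k\le\min\Big\{1,\ \Gamma(pD)\frac Dk\Big\}.$$

The normalization here bounds the total cashflow, as is natural for an option payoff. If instead $\sqrt v$ is of order $D$, the zero proxy has $K$ of order $D^2$, and Theorem 2 shows that exponential cost returns.

### 4.2. Given Basis Functions

**Theorem 3.** *Suppose that Assumptions A1, A2 and A4 hold. Let $K=3\lambda\mu\sqrt d$ and $k_0=\Gamma(K)\,vD^2d^2/\mu^2$. For every $k>0$, there is an estimator that never uses more than $k$ inner samples, including those used for fitting, and satisfies*
$$\mathbb E(\hat\alpha-\alpha)^2\le\Gamma(K)\frac{vD}{k}+8vDd^2e^{-k/k_0}.$$

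The basis is fixed and misspecified, yet the MSE tends to zero at the rate $k^{-1}$.

**Theorem 4.** *Let $D\ge6$, $0<3\mu\sqrt d\le\sqrt v$ and $K=3\lambda\mu\sqrt d\ge216$. There is a finite family of problems that satisfy A1, condition (3) with $p=\lambda/D$, and A4 with common basis functions, with the following property. Any algorithm with root mean squared error at most $1/(2\lambda)$ on all of them needs a budget*
$$k>2^{\lfloor\min\{K^{1/3},D\}/6\rfloor}.$$

Let $v=1$, and let $\lambda$, $d$ and $1/\mu$ be polynomially bounded in $D$. If $K=O(\log^2D/(\log\log D)^6)$, then $\Gamma(K)$ and $k_0$ are polynomial in $D$. If $K/\log^3D\to\infty$, an inverse polynomial accuracy needs a superpolynomial budget. The critical model error is thus $1/(\lambda\sqrt d)$, up to powers of $\log D$. Under (3) it is $1/(pD\sqrt d)$.

## 5. Conclusion

Under moment and margin conditions, a uniformly accurate proxy remains useful at accuracies far below its own error. Its error determines the constant in front of $k^{-1}$, and the logarithm of that constant is $\sqrt{\lambda\delta}$ up to logarithmic factors. We have not closed the gap of $\log^3K$ between the two exponents. The constants are large, and we make no claim about practical performance.

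The uniform norm cannot simply be replaced by the mean square norm used by Broadie et al. Take a hard problem from Corollary 1, and let the root enter it with probability $\epsilon$ and terminate otherwise. The zero proxy then has mean square error at most $\epsilon$ at each date, under every policy from the root. But $\alpha$ has merely been multiplied by $\epsilon$, so estimating it to a small multiple of $\epsilon$ is as hard as the original problem.

The argument also uses the maximum in (2). It does not cover the probability of a large loss, value at risk, or recursions that mix maxima and minima.

## A. Proofs

We use one accounting rule throughout. Suppose that each call to a subroutine is decided from the past and has conditional expected cost at most $\chi$. Then the expected total cost is at most $\chi$ times the expected number of calls.

### A.1. Screening

**Proof of Lemma 1.** (i) A leg costs at most $D$, and $\lceil4v\rceil+1\le6v$ because $v\ge1$.

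Since $|Q_a-\tilde Q_a|\le1$, we have $a^*\in S$ and $\gamma_a\le4$ for every $a\in S$. Also $Q_a=\max_{a'}\tilde Q_{a'}+y_a$, so $y_{a^*}-y_a=\gamma_a$. For $a\in S$ we have $y_a\in[-3,1]$. Some candidate has $z_a=0$, so $y_{a^*}\in[-1,1]$.

A leg follows $a^*$ until its last menu. Let $X$ be the cashflow collected before that menu plus $Q_{a^*}$ on it. Then $X$ is the conditional expectation, given the leg, of the total cashflow of the optimal policy. Hence $\mathbb EX=L(\omega)$ and $\mathbb EX^2\le v$.

The return of the leg equals $X-y_{a^*}-\tilde L(\omega)$. Its mean is $M(\omega)-\mathbb Ey_{a^*}\in[-2,2]$, which proves (5). Its standard deviation is at most $\sqrt v+1\le2\sqrt v$. Therefore $\operatorname{Var}b\le1$ and $\mathbb Eb^2\le5$.

(ii) Join together the legs that supply the candidate lists along a reduced path. The result is a path of the original problem under a randomized policy. Apply A2 to the superlevel sets of $\psi$, which are intervals starting at zero, and integrate over the level. This proves the first inequality in (6).

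With $\psi=\mathbb 1_{[0,4]}$ it gives $\mathbb E\sum(|S|-1)\le4K$. Every step except possibly the last has $|S|\ge2$. Thus $\sum|S|\le2\sum(|S|-1)+1$, which has expectation at most $N$. ∎

### A.2. The Stopping Subroutine

**Proof of Lemma 2.** *Regularization.* For $\tau>0$ let $s_\tau(x,x')\triangleq\tau\log(e^{x/\tau}+e^{x'/\tau})$ and
$$W_\tau(\omega)\triangleq\mathbb E_\omega\,s_\tau\big(g,\ r+W_\tau(\omega')\big).$$
Put $W_0\triangleq W$. Let $\sigma$ be the logistic function, and let Ent and KL denote binary entropy and binary relative entropy. For $\pi\in[0,1]$,
$$s_\tau(x,x')=\pi x+(1-\pi)x'+\tau\operatorname{Ent}(\pi)+\tau\operatorname{KL}\big(\pi\,\|\,\sigma((x-x')/\tau)\big).\tag{A.1}$$

Run the chain from $\omega$ to a terminal scenario, obtaining $(g_i,r_i,\omega_i')$ for $i=1,\dots,n$. A *rule* assigns stopping probabilities $\pi_i$, using the first $i$ triples and independent randomness. With $w_i\triangleq\prod_{l<i}(1-\pi_l)$, its *payoff* is
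$$\sum_{i\le n}w_i\big[\pi_ig_i+(1-\pi_i)r_i+\tau\operatorname{Ent}(\pi_i)\big].$$
Apply (A.1) at each step and telescope. This gives
$$W_\tau(\omega)-\mathbb E[\text{payoff}]=\tau\,\mathbb E\sum_iw_i\operatorname{KL}(\pi_i\|\pi_i^*),\qquad\pi_i^*\triangleq\sigma\Big(\frac{g_i-r_i-W_\tau(\omega_i')}{\tau}\Big).\tag{A.2}$$
So $W_\tau$ is the largest expected payoff of any rule. The same is true for $\tau=0$.

The sum $\sum_iw_i\operatorname{Ent}(\pi_i)$ is the entropy of a distribution on $n+1$ points. By Jensen's inequality, its expectation is at most $\Lambda\triangleq\log(N+1)$. Hence
$$0\le W_\tau-W_{\tau'}\le(\tau-\tau')\Lambda\qquad(0\le\tau'\le\tau).\tag{A.3}$$

The variable $X_i\triangleq|g_i|+|r_i|+\tau$ has conditional second moment at most $(10+\tau)^2$. Conditioning on the first $i$ steps in the cross terms gives
$$\mathbb E[\text{payoff}^2]\le\mathbb E\sum_iX_i^2+2\,\mathbb E\sum_iX_i\sum_{l>i}X_l\le3N^2(10+\tau)^2.\tag{A.4}$$
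Similarly, $|W|\le10N$.

*One improvement step.* Put $B_0\triangleq\lceil\Lambda\rceil+2$ and $\rho\triangleq1/(10NB_0)$. Suppose that $0\le W_\tau-F\le B\tau$, where $1\le B\le B_0$, and that $\hat F$ estimates $F$ with accuracy $\rho\tau$. Let $F'$ be the expected payoff of the rule
$$\pi_i=\sigma\big((g_i-r_i-\hat F(\omega_i'))/\tau\big).$$
We claim that
$$0\le W_\tau-F'\le(B-\tfrac12)\tau.\tag{A.5}$$

At a given step, write $\pi^*=\sigma(x)$ and $\pi=\sigma(x+y+\nu)$, where
$$y=(W_\tau-F)(\omega')/\tau\in[0,B],\qquad\nu=(F-\hat F)(\omega')/\tau.$$
The conditional second moment of $\nu$ is at most $\rho^2$. Let $\kappa(y)\triangleq\operatorname{KL}(\sigma(x+y)\|\sigma(x))$ and $h(y)\triangleq y-1+e^{-y}$. Then
$$\kappa(y)=\sigma(x+y)\,y+\log\big(1-\sigma(x+y)(1-e^{-y})\big)\le\sigma(x+y)\,h(y).$$
Further, $\kappa'(y)=y\,\sigma'(x+y)$ and $0\le\sigma'\le1/4$. For $y\in[0,B]$ we have $0\le h(y)\le h(B)\le B$. Therefore
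$$\kappa(y+\nu)\le\Big(\pi+\frac{|\nu|}4\Big)h(B)+\frac{B|\nu|}4+\frac{\nu^2}8\le\pi h(B)+\frac{B|\nu|}2+\frac{\nu^2}8.$$
Since $\sum_iw_i\pi_i\le1$, identity (A.2) gives
$$0\le\frac{W_\tau-F'}{\tau}\le h(B)+N\Big(\frac{B\rho}2+\frac{\rho^2}8\Big)\le B-1+e^{-1}+0.06.$$
This proves (A.5). We estimate $F'$ with accuracy $\rho\tau/2$ by averaging independent payoffs.

*The schedule.* Start with $\tau=20N$ and $F=\hat F=-10N$ at nonterminal scenarios. Then $0\le W_\tau-F\le B_0\tau$ by (A.3). After $2(B_0-1)$ improvement steps, $0\le W_\tau-F\le\tau$.

If $B_0\tau\le\eta$, return $\hat F$. By (A.3), it estimates $W$ with accuracy $(\Lambda+1+\rho)\tau\le\eta$.

Otherwise put $\tau'=\tau/2$, and subtract $\tau'\Lambda$ from $F$ and $\hat F$ at nonterminal scenarios. By (A.3), the new $F$ satisfies $0\le W_{\tau'}-F\le(\Lambda+2)\tau'\le B_0\tau'$. Its estimator has accuracy $\rho\tau'$. Repeat with $\tau'$.

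There are at most $C\log^2(N/\eta)$ improvement steps in all, and $\tau\ge\eta/(2B_0)$ throughout. By (A.4), each estimator needs to average at most $m=(N/\eta)^C$ payoffs. If $\hat F$ makes at most $\chi$ expected sampler calls, the next estimator makes at most $mN(1+\chi)$. The stated bound follows. ∎

### A.3. Optimistic Rounds

**Proof of Lemma 3.** By Lemma 1, the sampler in Section 3.2 satisfies
$$\mathbb E[g^2+r^2]\le(\sqrt5+3)^2+(\sqrt5+2)^2\le50.$$
Its chain follows a reduced policy, so it takes at most $N$ expected steps. Lemma 2 therefore applies in every round.

(i) Put $\hat e_a\triangleq\operatorname{clip}\hat U_j(\omega_a)-M(\omega_a)$, so that $u_a-y_{a^*}=\hat e_a-\gamma_a$. Subtracting (5) from (4) gives
$$e_{j+1}(\omega)=\mathbb E_\omega\max\Big\{e_{j+1}(\omega_{\hat a})-\gamma_{\hat a},\ \max_{a\ne\hat a}(\hat e_a-\gamma_a)\Big\}.\tag{A.6}$$
All maxima are over candidates, and an empty maximum is $-\infty$.

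Let $\xi\triangleq\sum_{a\in S}|\hat U_j(\omega_a)-U_j(\omega_a)|$. Then $\mathbb E\xi\le\eta'\,\mathbb E|S|$. Since $|M|\le1$, the number $\hat e_a$ lies between $0$ and $\hat U_j(\omega_a)-M(\omega_a)$. Hence
$$\min\{0,e_j(\omega_a)\}-\xi\le\hat e_a\le\max\{0,e_j(\omega_a)\}+\xi.\tag{A.7}$$

For $x>0$, define two nonnegative functions by backward recursion:
$$H(\omega)\triangleq\mathbb E_\omega\Big[|S|+\max_aH(\omega_a)\Big],\qquad G(\omega)\triangleq\mathbb E_\omega\max_a\big[(x-\gamma_a)^+\mathbb 1_{\{a\ne a^*\}}+G(\omega_a)\big].$$
Each is an expected sum along the reduced policy that attains its maxima. By (6),
$$H\le N,\qquad G\le Kx^2/2.\tag{A.8}$$

*Lower bound.* We show that $e_j\ge-j\eta'H$, by induction on $j$ and, within a round, backward induction on the date. It holds for $j=0$ and at terminal scenarios.

If $\hat a=a^*$, the maximum in (A.6) is at least $e_{j+1}(\omega_{a^*})\ge-(j+1)\eta'H(\omega_{a^*})$. Otherwise it is at least $\hat e_{a^*}\ge-j\eta'H(\omega_{a^*})-\xi$. In both cases it is at least $-(j+1)\eta'\max_aH(\omega_a)-\xi$. Taking expectations completes the induction.

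*Upper bound.* We claim that, for every round $j$, every $B'\ge0$ and every integer $i\ge0$,
$$e_j\le B'+x+G+i\eta'H\quad\Longrightarrow\quad e_{j+1}\le B'+G+(i+1)\eta'H.\tag{A.9}$$
The conclusion holds at terminal scenarios. Assume that it holds at all dates after that of $\omega$. The first entry of the maximum in (A.6) is then at most
$$B'+G(\omega_{\hat a})+(i+1)\eta'H(\omega_{\hat a}).$$

The second entry is the second largest of the numbers $\hat e_a-\gamma_a$. It is therefore no larger than their maximum with any one index removed. We remove $a^*$. By (A.7) and the hypothesis of (A.9), the second entry is at most
$$B'+\max_{a\ne a^*}\big[x-\gamma_a+G(\omega_a)+i\eta'H(\omega_a)\big]+\xi.$$

Both entries are thus at most
$$B'+\max_a\big[(x-\gamma_a)^+\mathbb 1_{\{a\ne a^*\}}+G(\omega_a)\big]+(i+1)\eta'\max_aH(\omega_a)+\xi.$$
Taking expectations proves (A.9).

Now take $x=\beta/J$. For $i=0,\dots,J-1$, apply (A.9) in round $j+i$ with $B'=B+(J-1-i)x$. This gives $e_{j+J}\le B+G+J\eta'H$, and (A.8) yields (7).

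(ii) With $J=\lceil\sqrt{K\beta}\rceil$, inequality (7) halves $\beta$ and adds $J\eta'N$ to $B$. Start from $e_0\le2$ and halve $I=\lceil\log_2(8/\eta)\rceil$ times. The total number of rounds is
$$j^*=\sum_{i=0}^{I-1}\Big\lceil\sqrt{2^{1-i}K}\Big\rceil\le5\sqrt K+I.$$
Choose $\eta'=\eta/(4j^*N)$. Then $-\eta/4\le e_{j^*}\le\eta/2$, so $\hat M\triangleq\hat U_{j^*}$ has accuracy $\eta$.

Let $\chi_j$ be the supremum over scenarios of the expected number of reduced samples used by $\hat U_j$. A sampler call uses one reduced sample and, in expectation, at most $N$ calls to $\hat U_j$. By Lemma 2,
$$\chi_0=0,\qquad\chi_{j+1}\le\exp\big(C\log^3(N/\eta')\big)(1+N\chi_j).$$
Since $N/\eta'\le(N/\eta)^C$, the stated bound follows. ∎

### A.4. The Upper Bound

**Proof of Theorem 1.** (i) Normalize $\delta=1$. We prove by backward induction on the date that $\mathbb EZ(\omega)=M(\omega)$ and $\operatorname{Var}Z(\omega)\le V$. Assume this at all later dates. Then every level-$\ell$ estimate has accuracy $h_\ell$.

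*Choices.* By Chebyshev's inequality, the median of three level-$\ell$ estimates errs by at least $x$ with probability at most $3(h_\ell/x)^4$. A candidate $a\ne a^*$ can be chosen only if its median or that of $a^*$ errs by at least $\gamma_a/2$. Hence, given the reduced sample,
$$\mathbb P(\text{a level-}\ell\text{ choice equals }a)\le\min\{1,(4h_\ell/\gamma_a)^4\}.\tag{A.10}$$

*Second moment of $R$.* Given $a'\ne a''$, the difference $\hat y_{a''}-\hat y_{a'}$ has second moment at most $\gamma_{a'}^2+\gamma_{a''}^2+2h_\ell^2$. At least one of $a'$ and $a''$ differs from $a^*$. Applying (A.10) at levels $\ell-1$ and $\ell$ gives
$$
\begin{aligned}
\mathbb E[R^2\mid\text{reduced sample}]&\le\sum_{\ell\ge1}\frac1{q_\ell}\sum_{a\ne a^*}2(\gamma_a^2+2h_\ell^2)\min\Big\{1,\Big(\frac{8h_\ell}{\gamma_a}\Big)^4\Big\}\\
&\le\sum_{\ell\ge1}\frac1{q_\ell}\sum_{a\ne a^*}\psi_\ell(\gamma_a),
\end{aligned}
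$$
where $\psi_\ell(u)\triangleq132h_\ell^2\min\{1,(8h_\ell/u)^2\}$. This function is nonincreasing, with integral $2112h_\ell^3$.

Call $\omega\to\omega_{a_0}\to\cdots$, the path generated by the calls in step 4, the *main path*. It follows a reduced policy. By (6) and $m_\ell\le2V/h_\ell^2$,
$$\mathbb E\sum_{\text{main path}}R^2\le2112K\sum_{\ell\ge1}\frac{h_\ell^3}{q_\ell}\le\frac{4224KV\eta}{\theta}\sum_{\ell\ge1}2^{-\ell/2}\le\frac V4.\tag{A.11}$$
The last inequality uses $K\le N$ and the values of $\eta$ and $\theta$.

*Mean.* Given the reduced sample, let $\bar\gamma_\ell$ be the expected gap of a level-$\ell$ choice. By (A.10), $\bar\gamma_\ell\le4h_\ell|S|\to0$. The variable $R$ is integrable by (A.11), so
$$\mathbb E[R\mid\text{reduced sample}]=\sum_{\ell\ge1}(\bar\gamma_{\ell-1}-\bar\gamma_\ell)=\bar\gamma_0.$$
Therefore $\mathbb EZ(\omega)=\mathbb E[b+y_{a_0}+R]=\mathbb E[b+y_{a^*}]=M(\omega)$.

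*Variance.* Write
$$Z(\omega)=[b+y_{a_0}+R]+[Z(\omega_{a_0})-M(\omega_{a_0})].$$
The second bracket has mean zero given everything generated in steps 1–3. Since $b$ is independent of $(y_{a_0},R)$, the first bracket has variance at most $1+18+2\,\mathbb ER^2$. Iterating along the main path and using (A.11),
$$\operatorname{Var}Z(\omega)\le19N+V/2=V.$$
This completes the induction.

*Cost.* Let $\chi_M$ be the bound of Lemma 3(ii). Each step of the main path uses one reduced sample and at most $6|S|$ calls to $\hat M$. Given the reduced sample, the expected number of calls to $Z$ in step 3 is at most
$$\sum_{\ell\ge1}q_\ell\cdot8|S|m_\ell\le20\theta|S|.$$
By (6), the whole main path makes at most $20\theta N=1/2$ such calls in expectation, all at later dates. Backward induction now shows that $Z$ uses at most $2N(1+6\chi_M)$ reduced samples in expectation.

With our choice of $\eta$, this is at most $\Gamma(K)$. Lemma 1(i) and a return to the original units prove (i).

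(ii) The proxy $\tilde L(\omega_0)$ has squared error at most $\delta^2$, so it suffices to attain the second bound. Let $V_Y\ge\delta^2$ and $\chi$ be the variance and cost bounds in (i). Put $n_i\triangleq\lfloor2^{-i}k/(4\chi)\rfloor$, and let $I$ be the number of indices $i\ge1$ with $n_i\ge1$.

For $i=1,\dots,I$, attempt to generate $n_i$ independent copies of $Y(\omega_0)$. Abandon the attempt if it would use more than $2^{-i}k$ inner samples. Return the average from the first completed attempt, or $\tilde L(\omega_0)$ if there is none. The total cost is at most $k$.

The attempts are independent, and each is abandoned with probability at most $1/4$ by Markov's inequality. Also $n_i\ge2^{-i}k/(8\chi)$ for $i\le I$, and $2^{-I}\le8\chi/k$. Hence
$$\mathbb E(\hat\alpha-\alpha)^2\le\sum_{i=1}^I4^{1-i}\frac{V_Y}{n_i}+4^{-I}\delta^2\le\frac{40V_Y\chi}{k}\le\Gamma(K)\frac{vD}k.\qquad∎$$

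### A.5. The Lower Bound

Both lower bounds use one family of problems. Let $D\ge4$. Take integers $n\ge0$ and $J\ge1$, and a number $\Delta>0$, such that
$$n\le D/6,\qquad6n^2\le\lambda\Delta,\qquad\Delta\le\sqrt v/3.\tag{A.12}$$
Put $T\triangleq\lfloor D/2\rfloor\ge D/3$ and $T'\triangleq D-1-T\ge D/4$.

The scenarios are the root $\omega_0$ and the triples $(t,i,s)$. Here $1\le t\le D$ is the date, $1\le i\le J$, and $s$ is a binary string of length at most $n$. A problem is specified by $\vartheta_1,\dots,\vartheta_J\in\{0,1\}^n\cup\{*\}$. Its menus are as follows.

- The root moves with zero cashflow to $(1,i,\emptyset)$, with $i$ uniform.
- At a date $1\le t\le T$ with $|s|<n$, a *fork* occurs with probability $2n/T$. Its alternatives are $(\xi,(t+1,i,s0))$ and $(-\xi,(t+1,i,s1))$, where $\xi$ is uniform on $[-w,w]$ and $w\triangleq\Delta/(2n)$. In all other cases at these dates, the only alternative is $(0,(t+1,i,s))$.
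- At a date $T<t<D$, the only alternative leads to $(t+1,i,s)$. Its cashflow is normal with mean $(\Delta/T')\mathbb 1_{\{s=\vartheta_i\}}$ and variance $v/(2T')$.

**Lemma 4.** *Under (A.12), every problem in this family satisfies A1, condition (3) with $p=\lambda/D$, and $|L|\le3\Delta/2$. If $k\le J2^nvD/(16\Delta^2)$, every algorithm using at most $k$ inner samples has MSE at least $\Delta^2/(128J)$ on some problem in the family.*

**Proof.** *Assumptions.* The fork cashflows sum to at most $\Delta/2$ in absolute value, and the means of the later cashflows sum to at most $\Delta$. Thus $|L|\le3\Delta/2$. The normal noise is independent of all decisions. The total cashflow therefore has second moment at most $9\Delta^2/4+v/2\le v$.

At a fork, the gap is $|2\xi+x|$ for a number $x$ determined by the current scenario. It is at most $u$ with probability at most $u/(2w)$. So (3) holds with constant
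$$\frac{2n}T\cdot\frac1{2w}\le\frac{6n^2}{D\Delta}\le\frac\lambda D.$$
When $n=0$ there are no forks, and (3) is trivial.

*Values.* Backward induction and the symmetry of $\xi$ give
$$L(t,i,s)=L^0(t,|s|)+A(t,|s|)\,\mathbb 1_{\{s\text{ is a prefix of }\vartheta_i\}},\qquad0\le A\le\Delta.\tag{A.13}$$
The functions $L^0$ and $A$ do not depend on $\vartheta$, and $*$ has no prefixes.

If $\vartheta_i=*$, each fork yields at most $w/2$ in expectation, so $L^0(1,0)\le\Delta/4$. If $\vartheta_i\ne*$, consider the policy that follows $\vartheta_i$ and ignores $\xi$. Its fork cashflows have mean zero. It completes $n$ forks with probability at least $1/2$, because a binomial variable with integer mean $2n$ has median $2n$. It therefore earns at least $\Delta/2$.

Thus $A(1,0)\ge\Delta/4$. With $I_i\triangleq\mathbb 1_{\{\vartheta_i\ne*\}}$,
$$\alpha=L^0(1,0)+\frac{A(1,0)}J\sum_iI_i.$$

*Information.* Draw the $\vartheta_i$ independently, equal to $*$ with probability $1/2$ and otherwise uniform on $\{0,1\}^n$. Let $\mathcal T$ be the transcript of the algorithm, including its random seed. The likelihood of $\mathcal T$ factorizes over $i$, so the $I_i$ are independent given $\mathcal T$. The Bayes risk is therefore at least
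$$\frac{\Delta^2}{16J^2}\sum_i\mathbb E\operatorname{Var}(I_i\mid\mathcal T)\ge\frac{\Delta^2}{64J^2}\sum_i(1-\mathrm{TV}_i).\tag{A.14}$$
Here $\mathrm{TV}_i$ is the total variation distance between the laws of $\mathcal T$ given $I_i=0$ and given $I_i=1$. We used $x(1-x)\ge\frac12\min\{x,1-x\}$, and the fact that the Bayes error for testing $I_i$ is $(1-\mathrm{TV}_i)/2$.

For $s\in\{0,1\}^n$, let $n_{i,s}$ count the samples drawn at scenarios $(t,i,s)$ with $t>T$. Let $\mathrm{KL}_{i,s}$ be the relative entropy of the law of $\mathcal T$ given $\vartheta_i=*$ with respect to its law given $\vartheta_i=s$. The chain rule, together with convexity in the other coordinates of $\vartheta$, gives
$$\mathrm{KL}_{i,s}\le\frac{\Delta^2}{vT'}\,\mathbb E[n_{i,s}\mid\vartheta_i=*]\le\frac{2\Delta^2}{vT'}\,\mathbb E\,n_{i,s}.$$
Since $\sum_{i,s}n_{i,s}\le k$, the inequalities of Pinsker and Jensen yield
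$$\frac1J\sum_i\mathrm{TV}_i\le\Big(\frac1{2J2^n}\sum_{i,s}\mathrm{KL}_{i,s}\Big)^{1/2}\le\Big(\frac{4k\Delta^2}{J2^nvD}\Big)^{1/2}\le\frac12.$$
Substituting in (A.14) proves the lemma. ∎

**Proof of Theorem 2.** Take
$$\Delta=\delta/3,\qquad n=\lfloor\min\{\sqrt K,D\}/6\rfloor,\qquad J=\Big\lceil\frac{16k\Delta^2}{2^nvD}\Big\rceil.$$
Then (A.12) holds, and the zero proxy satisfies A3. Since $J\le\max\{1,32k\Delta^2/(2^nvD)\}$, Lemma 4 gives an MSE of at least
$$\min\Big\{\frac{\Delta^2}{128},\ \frac{2^nvD}{4096\,k}\Big\}.\qquad∎$$

### A.6. Basis Functions

We use the theorem of Kiefer and Wolfowitz (1960) in the form given by Lattimore and Szepesvári (2020, Theorem 21.1). Let $\mathcal X$ be a compact set of row vectors that spans $\mathbb R^d$. Then there are at most $d(d+1)/2$ points $x_i\in\mathcal X$ and probability weights $w_i$ such that $\Sigma\triangleq\sum_iw_ix_i^\top x_i$ is invertible and $x\Sigma^{-1}x^\top\le d$ for all $x\in\mathcal X$.

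**Proof of Theorem 3.** Put $\delta=3\mu\sqrt d$. At each date, apply the theorem above to the range of $\Phi$, working within its span if necessary. This gives at most $d^2$ design scenarios $\omega^{(i)}$, with $x_i=\Phi(\omega^{(i)})$.

*One fit.* Suppose that responses $\hat L_i$ satisfy $|\hat L_i-L(\omega^{(i)})|\le\mu$. Let $\hat r_t\triangleq\Sigma^{-1}\sum_iw_ix_i^\top\hat L_i$. Then $|\hat L_i-x_ir_t|\le2\mu$. For every $x$ in the range of $\Phi$ at this date, the Cauchy–Schwarz inequality gives
$$|x(\hat r_t-r_t)|\le2\mu\sum_iw_i|x\Sigma^{-1}x_i^\top|\le2\mu\,(x\Sigma^{-1}x^\top)^{1/2}\le2\mu\sqrt d.$$
Hence $\Phi\hat r_t$ has uniform error at most $\delta$ at date $t$.

*The responses.* Suppose that the fitted proxy has error at most $\delta$ at all dates after $t$. Theorem 1(i) then applies to $Y(\omega^{(i)})$, which uses no other values of the proxy. Let $V_Y$ and $\chi$ be its variance and cost bounds.

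A *trial* averages $n=\lceil32V_Y/\mu^2\rceil$ copies of $Y(\omega^{(i)})$. It is abandoned, and returns zero, if it would use more than $k_1\triangleq32n\chi$ inner samples. We have $k_1\le\Gamma(K)vD/\mu^2$. By the inequalities of Chebyshev and Markov, a trial errs by more than $\mu$ with probability at most $1/16$.

Let $\hat L_i$ be a median of $m=\lfloor k/(2Dd^2k_1)\rfloor$ independent trials, or zero if $m=0$. It errs by more than $\mu$ with probability at most $2^m16^{-m/2}=2^{-m}$.

*The final estimate.* Fitting uses at most $k/2$ inner samples, whether or not it succeeds. A union bound over the first failure shows that the proxy satisfies A3 except with probability at most
$$Dd^22^{-m}\le2Dd^2e^{-k/k_0}.$$
Run the capped procedure in the proof of Theorem 1(ii) with the remaining budget $k/2$, and project its output onto $[-\sqrt v,\sqrt v]$. When the fit succeeds, the conditional MSE is at most $\Gamma(K)vD/k$. Otherwise the squared error is at most $4v$. ∎

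**Proof of Theorem 4.** Use the family of Appendix A.5 with
$$J=1,\qquad n=\lfloor\min\{K^{1/3},D\}/6\rfloor\ge1,\qquad\Delta=\frac{\mu\sqrt d}{8n}.$$
Since $n^3\le\lambda\mu\sqrt d/72$, condition (A.12) holds. We construct basis functions that satisfy A4.

If $d\le16n^2$, then $|L|\le3\Delta/2\le\mu$, and any basis will do.

Otherwise let $d'\triangleq\lfloor(d-1)/(n+1)\rfloor\ge d/(4n)$. For each length $l\le n$, there are unit vectors $u_s\in\mathbb R^{d'}$, indexed by $s\in\{0,1\}^l$, such that
$$|\langle u_s,u_{s'}\rangle|\le2\sqrt{n/d'}\le4n/\sqrt d\qquad(s\ne s').$$
Indeed, take independent uniform vectors in $\{\pm1/\sqrt{d'}\}^{d'}$. By Hoeffding's inequality and a union bound over pairs, they fail with probability at most $4^ne^{-2n}<1$.

Divide the coordinates of $\mathbb R^d$ into one leading coordinate and $n+1$ blocks of size $d'$, leaving any others unused. Let $\Phi(t,1,s)$ have leading coordinate $L^0(t,|s|)$, the vector $u_s$ in block $|s|$, and zeros elsewhere. This basis does not depend on $\vartheta_1$.

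Let $r_t$ have leading coordinate $1$. If $\vartheta_1=*$, set its other coordinates to zero. Otherwise put $A(t,l)\,u_{s}$ in block $l$, where $s$ is the prefix of $\vartheta_1$ of length $l$. By (A.13),
$$|L-\Phi r_t|\le4n\Delta/\sqrt d\le\mu.$$

Finally, $\Delta^2\le v/9$ and $D\ge6$ imply $2^n\le2^nvD/(16\Delta^2)$. By Lemma 4, any algorithm with $k\le2^n$ has worst-case MSE at least $\Delta^2/128$. Since $\Delta\ge6/\lambda$ by (A.12), this exceeds $1/(4\lambda^2)$. ∎
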